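\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MFN}{\mathbf{MFN}}

\title{\bf A Short Proof of the LP-based Guarantee for\\ Facility Location with Hard Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kao showed that the multi-commodity flow relaxation of An, Singh, and Svensson yields a $(10+\sqrt{67})/2\approx 9.0927$-approximation for Capacitated Facility Location (CFL). We give a short proof of this theorem, with the smaller ratio $8.41$. Kao's rounding solves an auxiliary LP in every iteration and is analyzed through the dual of that LP. We replace both by one averaging argument.

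The argument can be tuned to lose only a factor of $2$ on the opening cost. Standard greedy augmentation then gives a $3.89$-approximation for CFL. To our knowledge, the best previous ratio was $5+\epsilon$.
\end{abstract}

\section{Introduction}

An instance of capacitated facility location (CFL) consists of facilities $\F$ and clients $\D$ in a common metric $c$. Opening facility $i$ costs $o_i$ and allows it to take up to $u_i$ clients. The capacities are hard, meaning that no facility may be opened twice. Every client must be sent to an open facility, and the objective is the opening cost plus the total distance traveled.

Approximation algorithms for this problem go back to Shmoys, Tardos, and Aardal~\cite{STA}, and the best ratios have come from local search. Korupolu et al.~\cite{KPR} obtained a constant for uniform capacities, and P\'al et al.~\cite{PTW} obtained one for arbitrary capacities. A sequence of refinements led to the ratio $5+\epsilon$ of Bansal et al.~\cite{BGG}.

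LP-based algorithms came later, because the natural LP has an unbounded integrality gap. Answering a question in~\cite{WS}, An, Singh, and Svensson~\cite{ASS} introduced the multi-commodity flow network (MFN) relaxation and rounded it within a factor of $288$. Kao~\cite{Kao} reduced the factor to $(10+\sqrt{67})/2\approx 9.0927$. We know of no other proof of Kao's bound.

More is known when all opening costs are equal. There, rounding the natural LP gives the ratios $5$~\cite{LSS} and $4$~\cite{Kao}, and Friggstad and Wu~\cite{FW} recently reached $3+\epsilon$ by local search.

\subsection{Our Contribution}

We give a short proof of Kao's theorem, in a stronger form. Let $P$ be the polytope of the MFN relaxation, and let $o(y)$ and $c(x)$ be the opening and assignment costs of a point $(x,y)$.

\begin{theorem}\label{thm-main}
For every fixed rational $0<\alpha\le 1/2$, one can compute in polynomial time an integral solution for CFL of cost at most
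\[
\min_{(x,y)\in P}\left\{\ \frac1\alpha\cdot o(y)\;+\;\frac{7-4\alpha}{(1-\alpha)^2}\cdot c(x)\ \right\}.
\]
For $\alpha=5/42$, this is at most $8.41$ times the optimum of the MFN relaxation.
\end{theorem}

The corresponding bound in~\cite{Kao} has $3/(2\alpha)$ in place of $1/\alpha$ and requires $\alpha\le 1/3$. Theorem~\ref{thm-main} therefore implies both Kao's approximation ratio and his bound on the integrality gap of $P$.

The choice $\alpha=1/2$ has a further consequence.

\begin{theorem}\label{thm-aug}
CFL admits a polynomial-time $3.89$-approximation.
\end{theorem}

Theorem~\ref{thm-aug} compares with the integral optimum. It makes no claim about the integrality gap of $P$ or of the natural LP.

\paragraph{Overview of Algorithms and Techniques.}
The outline comes from earlier work. As in~\cite{ASS}, we open the facilities of large fractional value, choose a partial assignment by a maximum flow, and test it against the relaxation. As in~\cite{Kao}, we scale the resulting flow by $1/(1-\alpha)$, so that each client can spare part of it. We then open small facilities one at a time. Each takes over a fraction of the assignments of other facilities, and a client is dropped once little of it remains. This scheme is also Kao's, and builds on Abrams et al.~\cite{AMMP}.

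The difficulty is to find, in each iteration, a facility that is paid for by the fractions it takes over. For this purpose Kao re-optimizes an auxiliary LP, treats the facilities at their upper bound separately, and bounds the rerouting distances by dual variables and complementary slackness.

Our observation is that optimality is not needed. Let facility $i$ draw demand from the other facilities in proportion to a two-step walk, from $i$ to a client and on to a facility. This walk is reversible. Hence, if $i$ is chosen in proportion to its fractional opening, every facility gives up the same fraction in expectation, and the two steps have the same expected length. Some choice of $i$ is then paid for (Lemma~\ref{lem-key}). Sampling in proportion to the openings is familiar from uncapacitated problems~\cite{CS}, where it has recently been used iteratively~\cite{BGH}. Here it appears only in the analysis.

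We also shorten the treatment of the large facilities. One minimum cut replaces the three classes of~\cite{Kao}, and the cost of the flow is bounded without case analysis.

\paragraph{Organization of this paper.}
Section~\ref{sec-prelim} recalls the relaxation. The algorithms for Theorems~\ref{thm-main} and~\ref{thm-aug} are given in Sections~\ref{sec-alg} and~\ref{sec-aug}, and analyzed in Sections~\ref{sec-proof} and~\ref{sec-proof-aug}, respectively. A reader interested only in Kao's theorem can skip Sections~\ref{sec-aug} and~\ref{sec-proof-aug}.

\subsection{Preliminaries}\label{sec-prelim}

We assume that the instance is feasible and, after scaling the costs, that all data are nonnegative integers. We regard $\F$ and $\D$ as disjoint and allow distances to be zero.

The letters $i,k$ denote facilities and $j$ denotes a client. For a nonnegative matrix $z=(z_{i,j})$, write
\[
z(i):=\sum_j z_{i,j},\qquad z(j):=\sum_i z_{i,j},\qquad c(z):=\sum_{i,j}c_{i,j}\,z_{i,j}.
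\]
Rows correspond to facilities and columns to clients. Unspecified entries are zero. Also write $o(y):=\sum_i o_iy_i$ for a vector $y$, and $o(S):=\sum_{i\in S}o_i$ for a set $S$. An integral solution is encoded by the $0/1$ pair $(x,y)$ indicating its assignments and its open facilities.

\paragraph{The MFN relaxation.}
The following notions are due to~\cite{ASS}.

\begin{definition}[Partial Assignments]
A matrix $g\ge0$ is a \emph{valid partial assignment} if $g(j)\le1$ for all $j\in\D$ and $g(i)\le u_i$ for all $i\in\F$. It leaves client $j$ with the demand $r_j:=1-g(j)$.
\end{definition}

\begin{definition}[Multi-commodity Flow Network]
The network $\MFN(x,y,g)$ has nodes $j^s,j^t$ for each client and $i,i^t$ for each facility. Its arcs, for all $i$ and $j$, are
\[
\begin{array}{l|cccc}
\text{arc} & (j^s,i) & (i,j^s) & (i,i^t) & (i^t,j^t)\\ \hline
\text{capacity} & x_{i,j} & g_{i,j} & (u_i-g(i))\,y_i & r_j\,y_i
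\end{array}
\]
The network is \emph{feasible} if it can carry $r_j$ units of commodity $j$ from $j^s$ to $j^t$, simultaneously for all $j$.
\end{definition}

Let $P$ be the set of $(x,y)\in[0,1]^{\F\times\D}\times[0,1]^{\F}$ for which $\MFN(x,y,g)$ is feasible for every valid $g$. The MFN relaxation minimizes $o(y)+c(x)$ over $P$.

\begin{lemma}[{An, Singh, Svensson~\cite[Lemmas 2.3--2.5]{ASS}}]\label{lem-mfn}
The set $P$ is a polytope that contains every integral solution. Given $(x,y)$ and a valid $g$, one can find in polynomial time either a feasible flow in $\MFN(x,y,g)$, or an inequality that is valid for $P$ and violated by $(x,y)$. These inequalities have encoding length polynomial in the size of the instance.
\end{lemma}

In particular, $P$ is described by inequalities of polynomial length. Besides this lemma, which~\cite{Kao} also takes as given, we use only the ellipsoid method and textbook facts about flows.

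\section{LP-based Approximation for CFL}\label{sec-alg}

Fix $\alpha$ as in Theorem~\ref{thm-main}. Put $\lambda:=1/(1-\alpha)$ and
\[
\psi_\alpha(x,y):=\frac1\alpha\cdot o(y)+(4\lambda+3\lambda^2)\cdot c(x).
\]
This is the expression minimized in Theorem~\ref{thm-main}. At $\alpha=5/42$, its coefficients are $8.4$ and $11508/1369<8.41$.

\paragraph{The Outer Framework.}
Like~\cite{ASS,Kao}, we use the round-or-cut method of~\cite{CFLP}, which reduces Theorem~\ref{thm-main} to the following statement.

\begin{theorem}\label{thm-oracle}
Given a rational point $(x,y)$ of the unit cube, one can find in polynomial time either a violated inequality as in Lemma~\ref{lem-mfn}, or an integral solution of cost at most $\psi_\alpha(x,y)$.
\end{theorem}

Indeed, let $\gamma^*:=\min_P\psi_\alpha$. For a guess $\gamma$, run the ellipsoid method~\cite{GLS} on $P\cap\{\psi_\alpha\le\gamma\}$. A query point outside the cube, or with $\psi_\alpha>\gamma$, is cut off directly. Any other is passed to Theorem~\ref{thm-oracle}. In polynomial time we either obtain a solution of cost at most $\gamma$ or learn that $\gamma<\gamma^*$. Since $\gamma^*$ is a rational of polynomial length, binary search finds a solution of cost less than $\lfloor\gamma^*\rfloor+1$ in polynomially many steps. This cost is an integer, so it is at most $\gamma^*$.

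We now describe the algorithm for Theorem~\ref{thm-oracle}.

\paragraph{Initial Classification.}
Let $U:=\{i: y_i\ge\alpha\}$ be the \emph{large} facilities and $I:=\F\setminus U$ the \emph{small} ones. Form a single-commodity network with an arc of capacity $1$ from the source to each client $j$, an arc of capacity $\lambda x_{i,j}$ from $j$ to each $i\in U$, and an arc of capacity $u_i$ from each $i\in U$ to the sink.

Compute a maximum flow, and let $h_{i,j}$ be its value on the arc from $j$ to $i$. Let $A\subseteq\D$ and $B\subseteq U$ be the clients and facilities on the source side of a minimum cut. Arcs leaving this side are saturated, and arcs entering it are empty. Thus
\begin{align}
h(j)&=1 && \text{for } j\notin A,\label{cut-client}\\
h(i)&=u_i && \text{for } i\in B,\label{cut-facility}\\
h_{i,j}&=\lambda x_{i,j} && \text{for } i\in U\setminus B,\ j\in A,\label{cut-forward}\\
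h_{i,j}&=0 && \text{for } i\in B,\ j\notin A.\label{cut-backward}
\end{align}

\paragraph{Obtaining the Flow.}
Let $g$ be the restriction of $h$ to the rows in $B$. It is a valid partial assignment. Apply Lemma~\ref{lem-mfn} to $(x,y)$ and $g$, and if it returns an inequality, report it and stop. Otherwise we have a feasible flow, of which we keep only the commodities in $A$. For $i\in\F$ and $j\in A$, let $f_{i,j}$ be the amount of commodity $j$ that reaches its sink through $i^t$.

\paragraph{Iterative Rounding for the Small Facilities.}
We maintain a set $S$ of opened small facilities, an assignment $w$ to $S$, and a fractional remainder $(z,v)$. Initially $S=\emptyset$, $w=0$, and $(z,v)=(z^0,v^0)$, where
\[
z^0_{i,j}:=\lambda f_{i,j}\quad\text{and}\quad v^0_i:=y_i/\alpha\qquad\text{for } i\in I,\ j\in\D.
\]
Client $j$ is allowed to lose the amount $b_j:=\alpha\lambda r_j$. The current \emph{budget} of a small facility $k$ is
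\[
p_k:=o_kv_k+3\sum_j c_{k,j}\,z_{k,j}.
\]
Call a vector $\tau\ge0$ \emph{affordable for $i$} if
\begin{equation}\label{eq-afford}
\sum_k\tau_k\,z(k)\le u_i
\qquad\text{and}\qquad
o_i+\sum_k\tau_k\sum_jc_{i,j}\,z_{k,j}\;\le\;\sum_k\tau_k\,p_k .
\end{equation}
That is, $i$ has room for $\tau_k$ times row $k$ of $z$, for all $k$ together, and the same shares of the budgets pay for opening $i$ and serving this demand there. Repeat the following steps.
\begin{enumerate}
\item For every $j$ with $z(j)\le b_j$, set column $j$ of $z$ to zero. If $z=0$, stop.
\item Let $I':=\{k\in I: z(k)>0\}$. Find $i\in I'$ and $\tau\in[0,1]^{I'}$ such that $\tau_i=1$ and $\tau$ is affordable for $i$. The proof of Lemma~\ref{lem-key} constructs them explicitly.
\item Add $i$ to $S$ and set $w_{i,j}:=\sum_k\tau_kz_{k,j}$ for all $j$. Then, for every $k\in I'$, multiply $v_k$ and row $k$ of $z$ by $1-\tau_k$.
\end{enumerate}

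\paragraph{Final Output.}
Open $U\cup S$ and return a minimum-cost integral assignment of $\D$ to these facilities.

\section{$3.89$-Approximation for CFL}\label{sec-aug}

For Theorem~\ref{thm-aug} we use cost scaling and greedy augmentation~\cite{GK,CG}, in the form developed by Mahdian, Ye, and Zhang~\cite{MYZ} for the uncapacitated problem. For a set $T\subseteq\F$ of total capacity at least $|\D|$, let $C(T)$ be the minimum cost of assigning $\D$ to $T$. Put $\Delta_i(T):=C(T)-C(T\cup\{i\})\ge0$.

\paragraph{Initial Solution.}
Let $\delta:=6.6$. Apply Theorem~\ref{thm-main} with $\alpha=1/2$ to the instance with opening costs $\delta o_i$, and let $T$ be the set of facilities it opens.

\paragraph{The Augmentation Process.}
Lower a parameter $t$ continuously from $\delta$ to $1$. Whenever some $i\notin T$ has $\Delta_i(T)\ge t\,o_i$, add it to $T$. There are at most $|\F|$ additions, and the next one is found by comparing the ratios $\Delta_i(T)/o_i$. So the process takes polynomial time.

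\paragraph{Final Output.}
Open $T$ and return a minimum-cost assignment to it.

\section{Proof of Theorem~\ref{thm-oracle}}\label{sec-proof}

Assume that Lemma~\ref{lem-mfn} returned a flow. We exhibit a feasible fractional assignment $x^\circ$ to $U\cup S$ with $o(U\cup S)+c(x^\circ)\le\psi_\alpha(x,y)$. By the integrality of minimum-cost flows, the output then exists and costs no more.

\subsection{The flow and the large facilities}

The demands and the capacities of the last two arcs of each flow path give
\begin{equation}\label{eq-flow}
f(j)=r_j,\qquad f_{i,j}\le r_jy_i,\qquad f(i)\le(u_i-g(i))\,y_i
\qquad\text{for } i\in\F,\ j\in A.
\end{equation}
Let $h'$ be $h$ with the entries in $(U\setminus B)\times A$ set to zero. These entries make room for the scaled flow.

\begin{lemma}\label{lem-flow}
We have $c(f)\le(1+\lambda)\,c(x)$, and $h'(i)+\lambda f(i)\le u_i$ for every $i\in U$.
\end{lemma}

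\begin{proof}
Decompose the commodities in $A$ into paths, discarding cycles. Give the arcs $(j^s,i)$ and $(i,j^s)$ length $c_{i,j}$. By the triangle inequality, a path from $j^s$ to $i$ has length at least $c_{i,j}$. The capacities of these arcs therefore give $c(f)\le c(x)+c(g)$, and $g\le\lambda x$ proves the first claim.

If $i\in B$, then $g(i)=h'(i)=u_i$ by~\eqref{cut-facility}, and so $f(i)=0$ by~\eqref{eq-flow}. Now let $i\in U\setminus B$. By~\eqref{cut-backward}, no arc of positive capacity enters a node $j^s$ with $j\notin A$. Hence our paths enter $i$ only through arcs $(j^s,i)$ with $j\in A$. By~\eqref{cut-forward},
\[
\lambda f(i)\le\sum_{j\in A}\lambda x_{i,j}=h(i)-h'(i)\le u_i-h'(i).\qedhere
\]
\end{proof}

\subsection{The rounding of the small facilities}

Throughout the rounding process, for all $i\in I$ and $j\in\D$,
\begin{equation}\label{eq-inv}
z_{i,j}\le b_jv_i,\qquad z(i)\le u_iv_i,\qquad v_i\le1.
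\end{equation}
This holds initially by~\eqref{eq-flow}, since $\alpha\lambda\le1$ and $y_i<\alpha$. It is preserved when a column is erased, and when $v_k$ and row $k$ are scaled down together.

\begin{lemma}\label{lem-key}
Step~2 can always be carried out.
\end{lemma}

\begin{proof}
Below, $i$ and $k$ range over $I'$, and $j$ ranges over the nonzero columns of $z$. We have $v_i>0$ by~\eqref{eq-inv} and $z(j)>b_j$ by Step~1. Define
\[
m_{i,k}:=\sum_j\frac{z_{i,j}\,z_{k,j}}{z(j)}
\qquad\text{and}\qquad
\sigma^{(i)}_k:=\frac{m_{i,k}}{v_i\,z(k)} .
\]
The matrix $m$ is symmetric, with $\sum_km_{i,k}=z(i)$. Also $m_{i,k}\le v_i\,z(k)$, because $z_{i,j}\le b_jv_i\le z(j)\,v_i$. Consequently
\begin{equation}\label{eq-sigma}
0\le\sigma^{(i)}_k\le1,\qquad
\sum_k\sigma^{(i)}_k z(k)=\frac{z(i)}{v_i}\le u_i,\qquad
\sum_iv_i\,\sigma^{(i)}_k=1.
\end{equation}
By the triangle inequality,
\[
\sum_{i,k}m_{i,k}\,c_{i,k}\;\le\;\sum_j\sum_{i,k}\frac{z_{i,j}\,z_{k,j}}{z(j)}\,(c_{i,j}+c_{k,j})\;=\;2\,c(z).
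\]
Using $c_{i,j}\le c_{k,j}+c_{i,k}$, this bound, and the last identity in~\eqref{eq-sigma}, we obtain
\begin{align*}
\sum_iv_i\Big(o_i+\sum_k\sigma^{(i)}_k\sum_jc_{i,j}\,z_{k,j}\Big)
&\;\le\;\sum_io_iv_i+c(z)+\sum_{i,k}m_{i,k}\,c_{i,k}\\
&\;\le\;\sum_kp_k\;=\;\sum_iv_i\sum_k\sigma^{(i)}_kp_k .
\end{align*}
So for some $i$, the vector $\sigma^{(i)}$ satisfies the second condition in~\eqref{eq-afford}. It satisfies the first by~\eqref{eq-sigma}, and is therefore affordable for $i$.

It remains to make the $i$th coordinate equal to $1$. Let $e_i$ be the $i$th unit vector. Then $e_i/v_i$ is also affordable for $i$, by~\eqref{eq-inv} and the definition of $p_i$. Since $\sigma^{(i)}_i\le1\le1/v_i$, some convex combination $\tau$ of these two vectors has $\tau_i=1$. Its other coordinates lie in $[0,1]$, and it is affordable because~\eqref{eq-afford} consists of linear inequalities in $\tau$.
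\end{proof}

\begin{lemma}\label{lem-round}
The process stops after opening at most $|I|$ facilities. At that point, $w(i)\le u_i$ for all $i\in S$, $w(j)\ge z^0(j)-b_j$ for all $j\in\D$, and
\[
o(S)+c(w)\le o(v^0)+3\,c(z^0).
\]
\end{lemma}

\begin{proof}
Since $\tau_i=1$, Step~3 erases row $i$ of $z$. Thus no facility is chosen twice, and $w(i)\le u_i$ by the first condition in~\eqref{eq-afford}. The sum $w(j)+z(j)$ is unchanged by Step~3. It drops at most once in Step~1, and by at most $b_j$. Finally, $o(S)+c(w)+\sum_{k\in I}p_k$ starts at $o(v^0)+3c(z^0)$ and never increases, by the second condition in~\eqref{eq-afford}. At the end $z=0$ and all budgets are nonnegative, which gives the claims.
\end{proof}

\subsection{The overall guarantee}

Define $x^\circ_{i,j}:=h'_{i,j}+\lambda f_{i,j}$ for $i\in U$, and $x^\circ_{i,j}:=w_{i,j}$ for $i\in S$. This assignment respects the capacities by Lemmas~\ref{lem-flow} and~\ref{lem-round}. A client $j\notin A$ has $x^\circ(j)\ge h'(j)=1$ by~\eqref{cut-client}. A client $j\in A$ has $h'(j)=g(j)=1-r_j$, so Lemma~\ref{lem-round} and~\eqref{eq-flow} give
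\[
x^\circ(j)\;\ge\;1-r_j+\lambda f(j)-b_j\;=\;1-r_j+(1-\alpha)\lambda r_j\;=\;1 .
\]
Hence $x^\circ$ is feasible.

For the cost, we have $o(U)+o(v^0)\le o(y)/\alpha$ and $h'\le\lambda x$. The rows of $\lambda f$ in $U$ are paid for once, and Lemma~\ref{lem-round} charges those in $I$ three times. With Lemma~\ref{lem-flow},
\[
o(U\cup S)+c(x^\circ)\;\le\;\frac{o(y)}{\alpha}+\lambda\,c(x)+3\lambda\,c(f)
\;\le\;\frac{o(y)}{\alpha}+\big(\lambda+3\lambda(1+\lambda)\big)\,c(x)\;=\;\psi_\alpha(x,y).
\]

\subsection{The running time}

The rounding uses polynomially many arithmetic operations. To keep the numbers short, round each $\tau_k$ down to a multiple of $2^{-L}$ before Step~3. Every nonzero entry of $z$ and $v$ is then its initial value times at most $|\F|$ such multiples.

This change preserves $\tau_i=1$ and the first condition in~\eqref{eq-afford}. It violates the second by at most $2^{-L}\sum_kp_k$. The final cost bound therefore grows by at most $2^{-L}|\F|\,\big(o(v^0)+3c(z^0)\big)$. For a suitable $L$ polynomial in the size of the instance and of $(x,y)$, the bound stays below $\lfloor\psi_\alpha(x,y)\rfloor+1$. The cost of the output is an integer, so it is still at most $\psi_\alpha(x,y)$.

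This proves Theorem~\ref{thm-oracle}, and with it Theorem~\ref{thm-main}. \qed

\section{Proof of Theorem~\ref{thm-aug}}\label{sec-proof-aug}

Let $T^*$ be the facility set of an optimal solution, and write $O^*:=o(T^*)$ and $C^*:=C(T^*)$. The next lemma is the standard analysis of the ``add'' move in local search~\cite{KPR,PTW}. We include a proof.

\begin{lemma}\label{lem-add}
Every $T$ of total capacity at least $|\D|$ satisfies $C(T)-C^*\le\sum_{i\in T^*}\Delta_i(T)$.
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi^*$ be optimal assignments to $T$ and $T^*$. For each client $j$, draw an arc from $\pi(j)$ to $\pi^*(j)$ of weight $c_{\pi(j),j}-c_{\pi^*(j),j}$. The weights sum to $C(T)-C^*$. Partition the arcs into directed cycles and paths, so that no path ends at a vertex where a path starts.

Switching the clients of a cycle from $\pi$ to $\pi^*$ changes no load. By the optimality of $\pi$, each cycle has weight at most zero. Now let $i$ be the end of some path, so that $i\in T^*$, and switch the clients of all paths ending at $i$. The load of $i$ becomes its load under $\pi^*$, and no other load increases. This is a feasible assignment to $T\cup\{i\}$, so these paths have total weight at most $\Delta_i(T)$. Summing over $i$ proves the lemma.
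\end{proof}

During the augmentation process, consider the potential
\[
\Phi:=o(T)+\frac{C(T)-C^*}{t}.
\]
At $\alpha=1/2$, the coefficients in Theorem~\ref{thm-main} are $2$ and $20$. Since $P$ contains the optimal integral solution, the initial set satisfies $\delta\,o(T)+C(T)\le2\delta\,O^*+20\,C^*$. Hence $\Phi\le2\,O^*+19\,C^*/\delta$ at the start.

Adding a facility $i$ changes $\Phi$ by $o_i-\Delta_i(T)/t\le0$. While $t$ decreases, we have $\Delta_i(T)\le t\,o_i$ for all $i$, and Lemma~\ref{lem-add} gives $C(T)-C^*\le t\,O^*$. So $\Phi$ grows at the rate $(C(T)-C^*)/t^2\le O^*/t$, and by at most $O^*\ln\delta$ in total. At $t=1$, with $\delta=6.6$,
\[
o(T)+C(T)\;=\;\Phi+C^*\;\le\;(2+\ln\delta)\,O^*+\Big(1+\frac{19}{\delta}\Big)\,C^*\;\le\;3.89\,(O^*+C^*).
\]
This proves Theorem~\ref{thm-aug}. \qed

\end{document}
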